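# ON THE SHARPNESS OF THE MYSOVSKII HYPOTHESIS FOR NEWTON'S METHOD WITH A SMALL HÖLDER EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F'$ be Hölder continuous with exponent $p$ and constant $\gamma$, and let its inverse be bounded by $\beta$. Petcu proved that Newton's method converges if the first step is shorter than $\mu_0=((p+1)/\beta\gamma)^{1/p}$. We ask by what factor $\mu_0$ can be enlarged when both hypotheses hold on the whole space. For one equation the best factor is $2^{1/(p+1)}$. For two or more equations, no factor greater than 1 works for all exponents and all norms. We construct smooth planar systems, with norms depending on $p$, on which the method cycles although the first step has length $(1+o(1))\mu_0$ as $p\to0$. For the Euclidean norm of the plane, such examples do not exist.

**Key words:** Newton's method, Mysovskii's theorem, Hölder continuous derivative, best constant, periodic orbit.

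## 1. Introduction

Consider a system
$$F(x)=0,\tag{1}$$
where $F:R^n\to R^n$ is continuously differentiable, and its Newton iterates
$$x^{k+1}=x^k-F'(x^k)^{-1}F(x^k),\quad k=0,1,\ldots.\tag{2}$$
We fix a norm on $R^n$, use the induced norm for matrices, and put $\mu=\|x^1-x^0\|$. Our hypotheses are
$$\|F'(x)^{-1}\|\le\beta,\qquad \|F'(x)-F'(y)\|\le\gamma\|x-y\|^p,\qquad\forall x,y\in R^n,\tag{3}$$
with $\beta,\gamma>0$ and $0<p\le1$. For $p=1$, Mysovskii's theorem gives convergence if $\beta\gamma\mu<2$ (Ortega and Rheinboldt, 1970). Theorem 1 of Petcu (1993) extends it to all $p$. It requires (3) only on a suitable ball, and it contains the following statement.

**Mysovskii–Petcu Theorem.** *Under (3), the iterates (2) converge to a solution of (1) if $\beta\gamma\mu^p<p+1$, that is, if*
$$\mu<\mu_0:=\Big(\frac{p+1}{\beta\gamma}\Big)^{1/p}.\tag{4}$$

A scalar equation shows that $\mu_0$ cannot be doubled.

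**Counter example.** Let $\mu=2^{1/(p+1)}$ and $x^0=-1-\mu$. Define $F(0)=0$ and $F'=1+(p+1)g$, where
$$g(x)=\begin{cases}\mu^p,&x\le x^0,\\ \mu^p-(x-x^0)^p,&x^0\le x\le-1,\\ (1-|x|)^p,&|x|\le1,\\ 0,&x\ge1.\end{cases}$$
Then (3) holds with $\beta=1$ and $\gamma=p+1$, so that $\mu_0=1$, and the iterates are $x^0,-1,1,-1,1,\ldots$.

*Proof.* The function $g$ has Hölder constant 1 on each side of $-1$. Since $g\ge0$ and $g(-1)=0$, it has the same constant on $R$. Integration gives $F(\pm1)=\pm2$ and $F(x^0)=-\mu F'(x^0)$. Finally, $F'(\pm1)=1$. ∎

Much of the work on Hölder continuous derivatives concerns Kantorovich's hypothesis, in which the inverse is bounded only at $x^0$ (Keller, 1970; De Pascale and Zabreiko, 1998; Cianciaruso and De Pascale, 2003). Optimal bounds are known for convergence near a given solution (Ferreira, 2010; Rubbens *et al.*, 2025), and there a single equation already gives the worst case. We know of no published result on the sharpness of (4) for $p<1$.

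We show that a single equation does not give the worst case for (4). The factor $2^{1/(p+1)}$ is optimal on the line, and it tends to 2 as $p\to0$. For systems in arbitrary norms, the optimal factor tends to 1.

**Note.** The reason is geometric. Along a nonconvergent Newton sequence, every step and every error has length at least $\mu_0$. On the line, some step must cross the solution, and that step is the sum of two errors. In a planar norm close to the maximum norm, the points $(1,0),(0,1),(-1,0),(0,-1)$ form a circuit around the origin whose steps and errors are almost equal. The difficulty is to make this circuit a Newton cycle while keeping (3) on the whole plane. Because of the exponent $1/p$ in (4), the product $\beta\gamma$ must be controlled to within $o(p)$.

## 2. Main results

For a given norm on $R^n$, let $\kappa(p,\|\cdot\|)$ be the supremum of the numbers $\kappa$ such that (3) and $\mu<\kappa\mu_0$ imply convergence of (2). Let $\kappa_n(p)$ be its infimum over all norms on $R^n$. An example extends to higher dimensions by adding equations $x_j=0$ and taking the maximum of the norms of the blocks. Hence Section 1 gives
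$$1\le\kappa_n(p)\le2^{1/(p+1)}.$$
Our main result says that the lower bound is asymptotically exact for systems.

**Theorem 1.** *Let $q\ge2$ be an even integer and let $\kappa>2^{1/q}$. For every sufficiently small $p>0$ there are a norm on $R^2$, a $C^\infty$ map $F$ satisfying (3), and a point $x^0$ with $\mu<\kappa\mu_0$ whose Newton iterates form a cycle of length four. All starting points sufficiently near $x^0$ enter this cycle after one step. The norm depends on $p$ and tends to the $\ell^q$ norm as $p\to0$. Consequently,*
$$\lim_{p\to0}\kappa_n(p)=1\quad\text{for every } n\ge2.$$

On the line, the upper bound is exact.

**Theorem 2.** *For $0<p\le1$ we have $\kappa_1(p)=2^{1/(p+1)}$.*

For $p=1$ this corresponds to the scalar condition $\beta^2\gamma|F(x^0)|<4$, which we recall as classical and due to Mysovskii.

The freedom to choose the norm in Theorem 1 matters.

**Theorem 3.** *For the Euclidean norm on $R^2$ we have $\liminf_{p\to0}\kappa(p,\|\cdot\|_2)>1$.*

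**Example.** Write the convergence condition as $\beta\gamma\mu^p<C$. As $p\to0$, the best $C$ for one equation is $1+(1+\log2)p+O(p^2)$. For $n\ge2$ equations and arbitrary norms it is $1+p+o(p)$. Thus Petcu's constant is correct to first order in $p$.

We do not determine $\kappa_n(p)$ for fixed $p$ and $n\ge2$. We also leave open whether Theorem 3 holds in dimensions $n\ge3$.

## 3. Proofs

Two standard results are taken from Ortega and Rheinboldt (1970).

**Mean-value theorem.** *Under (3),*
$$\|F(y)-F(x)-F'(x)(y-x)\|\le\frac{\gamma}{p+1}\|y-x\|^{p+1}.$$

**Hadamard's theorem.** *Under (3), $F$ is a diffeomorphism of $R^n$ onto itself. Its inverse therefore has Lipschitz constant at most $\beta$.*

Until the end of the proof of Theorem 1, $\|\cdot\|$ denotes the $\ell^q$ norm on $R^2$. Put
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad Q=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad E_0=\begin{pmatrix}1&1\\0&0\end{pmatrix},\quad E_k=J^kE_0J^{-k},\quad B=I-J.$$
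Both $J$ and $Q$ are isometries. The cycle will consist of the points $v^k=J^k(1,0)^T$. They satisfy
$$Bv^k=v^k-v^{k+1},\qquad E_k(v^{k+1}-v^k)=0.\tag{5}$$

The derivative of our map will be close to $I$ at these points and close to $B$ away from them. The first lemma gives a path between the two matrices. By strict convexity, $\|I+J\|=\|I-J\|=2-c$ with $c>0$. Also $c<1$, since the spectral radius of $I+J$ is $\sqrt2$.

**Lemma 1.** *Let $M(u)=(1+u-u^2)I-uJ$, so that $M(0)=I$ and $M(1)=B$. For $u,w\in[0,1]$ and $\|\xi\|=1$,*
$$\|M(u)\xi\|\ge1+cu/2,\qquad\|M(u)-M(w)\|\le|u-w|^c.$$

*Proof.* The triangle inequality gives
$$\|aI+bJ\|\le\max(|a|,|b|)+(1-c)\min(|a|,|b|).$$
For $a=1+u-u^2$ we have $a\ge u$, $a+u\le2$, and $a^2+u^2\ge2a-1+u^2=a+u$. Hence
$$\|M(u)^{-1}\|=\frac{\|aI+uJ\|}{a^2+u^2}\le1-\frac{cu}2,$$
which implies the first inequality.

Next, $M(u)-M(w)=(u-w)\big((1-u-w)I-J\big)$. With $d=|u-w|$ we have $|1-u-w|\le1-d$. The norm is therefore at most $d\,(1+(1-c)(1-d))$. This is at most $d^c$, by convexity of $d\mapsto d^{c-1}$. ∎

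The second lemma tells us how to perturb the norm. Adapting a norm to a family of matrices is an idea going back to Rota and Strang (1960).

For $\|\xi\|=1$, let $\xi^*=(\xi_1^{q-1},\xi_2^{q-1})$, the gradient of the norm at $\xi$. Define
$$a_k(\xi)=\langle\xi^*,E_k\xi\rangle,\qquad b_k(\xi)=\langle(J\xi)^*,E_k\xi\rangle,\qquad V(f,g)=\begin{pmatrix}f&-g\\f&g\end{pmatrix}.$$

**Lemma 2.** *There is a continuous function $\chi$ on the unit sphere with the following properties.*

*(i) $\chi(J\xi)=\chi(\xi)$, $\chi(Q\xi)=-\chi(\xi)$, and $\chi\le a_k$ for all $k$.*

*(ii) For all $\Lambda,\varepsilon>0$ there is $K>0$ such that*
$$K\big(b_0(\xi)-\chi(\xi)\big)-\langle(J\xi)^*,V(f,g)\xi\rangle\le\varepsilon-f$$
*whenever $\|\xi\|=1$ and $|f|,|g|\le\Lambda$.*

*Proof.* Since $E_{k+2}=E_k$, only four functions occur:
$$a_0=\xi_1^*(\xi_1+\xi_2),\quad a_1=\xi_2^*(\xi_2-\xi_1),\quad b_0=-\xi_2^*(\xi_1+\xi_2),\quad b_1=\xi_1^*(\xi_2-\xi_1).$$
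All the differences $a_j-b_k$ are nonnegative:
$$\begin{aligned}a_0-b_0&=(\xi_1^*+\xi_2^*)(\xi_1+\xi_2),&a_1-b_0&=2\xi_2^q,\\ a_1-b_1&=(\xi_2^*-\xi_1^*)(\xi_2-\xi_1),&a_0-b_1&=2\xi_1^q.\end{aligned}$$
Put $\chi=\frac12\big(\min(a_0,a_1)+\max(b_0,b_1)\big)$. Then $b_k\le\chi\le a_j$ for all $j,k$. Replacing $\xi$ by $J\xi$ exchanges $a_0$ with $a_1$ and $b_0$ with $b_1$. Replacing $\xi$ by $Q\xi$ exchanges $a_0$ with $-b_1$ and $a_1$ with $-b_0$. This proves (i).

The equality $\chi=b_0$ forces $\min(a_0,a_1)=b_0$, hence $\xi_2=0$ or $\xi_2=-\xi_1$. At these points
$$\langle(J\xi)^*,V(f,g)\xi\rangle=f\xi_1(\xi_1^*-\xi_2^*)+g\xi_2(\xi_1^*+\xi_2^*)=f.$$
So the inequality in (ii) holds on an open neighbourhood of these points, for all $K>0$ and $|f|,|g|\le\Lambda$. Outside that neighbourhood $\chi-b_0$ has a positive lower bound, and it suffices to take $K$ large. ∎

**Proof of Theorem 1.** Fix $0<\varepsilon<1$ with $2^{1/q}e^{4\varepsilon}<\kappa$. We shall choose a radius $\delta$, then $K$, and finally let $p$ be small.

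*Step 1. Auxiliary functions.* Fix a smooth nondecreasing function $\vartheta$ which equals 0 on $(-\infty,1/2]$ and 1 on $[3/4,\infty)$. For $0<\delta<1/4$ define three functions of $x\in R^2$:
$$t=\min_k\|x-v^k\|,\qquad s=(t/\delta)^{p(1-\vartheta(t/\delta))},\qquad u=\vartheta(s)^2s^{2/c}.$$
Both $s$ and $u$ are nondecreasing in $t$, and both equal 1 for $t\ge3\delta/4$. The function $u$ is smooth and vanishes near each $v^k$. Moreover,
$$s\le\min\big(1,(2t/\delta)^p\big),\qquad u^c\le s^2,\qquad t\,\|u'(x)\|\le C_0\,p\sqrt u,\tag{6}$$
where $C_0$ depends only on $q$ and $\vartheta$. The last bound holds because $\sqrt u$ is a fixed smooth function of $s$, and $t\,|ds/dt|/p$ is bounded independently of $p$ and $\delta$.

Put $\Lambda=2\log(1/\delta)$. For small $\delta$ there is a smooth odd function $h$ such that $h(1)=0$, $|h'|\le\Lambda$, and
$$\begin{aligned}h'(\tau)&=\Lambda&&\text{if }|\tau|\le\delta\text{ or }|\tau|\ge1-\delta,\\ h'(\tau)&\ge-1-\varepsilon-\log(1-|\tau|)&&\text{if }|\tau|\le1-\delta.\end{aligned}\tag{7}$$
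Indeed, the function $l(\tau)=-1-\varepsilon-\log(1-\tau)$ has integral $-\varepsilon$ over $[0,1]$. Hence $2\delta\Lambda+\int_\delta^{1-\delta}l<0$ for small $\delta$. On $[0,\infty)$ take $h'=\Lambda+\zeta\cdot(l-\Lambda)$, where $0\le\zeta\le1$ is smooth with compact support in $(\delta,1-\delta)$. The integral $\int_0^1h'$ is positive for $\zeta=0$, and negative when $\zeta=1$ on most of that interval. An intermediate choice makes it zero.

Fix such a $\delta$, small enough that also
$$2\delta e^{3C_0}\le1.\tag{8}$$
Since $1-|x_1|\le\|x-v^0\|$ and $-\Lambda\le\log\delta$, (7) gives
$$-h'(x_1)\le1+\varepsilon+\log\|x-v^0\|\quad\text{if }\|x-v^0\|\ge\delta.\tag{9}$$
Take $K$ from Lemma 2. From now on, constants may depend on $q,\varepsilon,\delta,h,K$, but not on $p$. All estimates are uniform in the points and unit vectors involved.

*Step 2. The map.* Let
$$W(x)=\big(h(x_1)-h(x_2),\ h(x_1)+h(x_2)\big),\qquad W'(x)=V\big(h'(x_1),h'(x_2)\big).$$
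On the ball $S_k=\{\|x-v^k\|<\delta\}$ we have $W(x)=\Lambda(I+J)(x-v^k)$. Define
$$F(x)=\begin{cases}Bv^k+N_k(u(x))(x-v^k),&x\in S_k,\\ Bx+pW(x),&x\notin\bigcup_kS_k,\end{cases}$$
where
$$N_k(u)=M(u)+pu\Lambda(I+J)+p(1-u)KE_k.$$
The two formulas agree near the boundary of $S_k$, where $u=1$. Hence $F$ is smooth. It also satisfies $F(Jx)=JF(x)$.

Near $v^k$ the map is affine, with derivative $I+pKE_k$ and with $F(v^k)=Bv^k$. By (5), the Newton step from any point near $v^k$ lands on $v^{k+1}$. This gives the cycle.

For small $p$ we have $\|dN_k/du\|\le3$. By (6), at every point of the plane,
$$F'(x)=M(u)+puW'(x)+p(1-u)KE_k+P(x),\qquad\|P(x)\|\le3C_0p\sqrt u,\tag{10}$$
where $v^k$ is a nearest point of the cycle, and $P=0$ outside the balls. In the balls, $u'=O(p/t)$ and $u''=O(p/t^2)$. Outside them, $F''=pW''$. Therefore
$$F''(x)=O\big(p/\min(t,1)\big).\tag{11}$$

*Step 3. The norms.* Put
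$$|x|_+=\max_{\|\xi\|=1}\big(1+\tfrac12pK\chi(\xi)\big)\langle\xi^*,x\rangle,\qquad|x|_-=|Qx|_+.$$
For small $p$ these are $J$-invariant norms. Let $\|x\|=1$. Comparison with $\xi=x$ shows that a maximizing $\xi$ satisfies $\langle\xi^*,x\rangle\ge1-O(p)$. By strict convexity and compactness, $\xi=x+o(1)$. Using $\chi\circ Q=-\chi$, we obtain
$$|x|_\pm=1\pm\tfrac12pK\chi(x)+o(p),\qquad\|x\|=1.$$

We use $|\cdot|_+$ in the domain and $|\cdot|_-$ in the range, and write $|D|$ for the corresponding norm of a matrix $D$. Thus $|D|=(1+O(p))\|D\|$.

Suppose that $T$ is $I$ or $J$, that $G=T+O(p)$, and that $H=O(1)$. The $\ell^q$ norm is continuously differentiable away from 0, and $\chi\circ T=\chi$. Hence, for $\|\xi\|=1$,
$$\frac{|(G+pH)\xi|_-}{|\xi|_+}=\|G\xi\|+p\langle(T\xi)^*,H\xi\rangle-pK\chi(\xi)+o(p).\tag{12}$$

*Step 4. The inverse.* By (10) and Lemma 1,
$$|F'(x)\xi|_-/|\xi|_+\ge1+cu/2-O(p).$$
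This is at least 1 unless $u=O(p)$. In that case $M(u)=I+O(p)$ and $F'(x)=M(u)+pKE_k+o(p)$. By (12), the ratio is then at least $1+pK(a_k-\chi)(\xi)-o(p)$. Since $\chi\le a_k$, for small $p$ we obtain
$$|F'(x)\xi|_-\ge e^{-p\varepsilon}|\xi|_+\quad\text{for all }x,\xi.\tag{13}$$

*Step 5. The Hölder constant.* We prove that, for small $p$,
$$|F'(y)-F'(x)|\le e^{p(1+3\varepsilon)}|x-y|_+^p\quad\text{for all }x,y.\tag{14}$$
Put $D=F'(y)-F'(x)$ and $d=\|x-y\|$. Since $|x-y|_+^p=e^{O(p^2)}d^p$, it is enough to show that
$$|D|\le e^{p(1+2\varepsilon)+o(p)}d^p.\tag{15}$$
We may assume $t(y)\le t(x)$. Write $t,s,u$ for the values at $x$, and put $w=u(y)\le u$ and $r=\min(t,1)$.

*Case 1: $d\le r/2$.* If $r^p\ge1/4$, then (11) gives
$$|D|=O(p)\,d/r\le O(p)\,(d/r)^p\le O(p)\,d^p.$$
If $r^p<1/4$, then along the segment $[x,y]$ the function $s$ is at most $(3t/\delta)^p<1/2$. There $F$ is affine, so $D=0$.

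*Case 2: $d>r/2$ and $s\le1/2$.* Here $u=w=0$. If $x$ and $y$ lie in the same ball, then $D=0$. Otherwise $D=O(p)$ and $d\ge1/2$. Either way, (15) holds.

*Case 3: $d>r/2$ and $s>1/2$.* By (6), $s\le(4d/\delta)^p$, so $d^p\ge s-O(p)$. Concavity gives $(u-w)^c\le u^c-cw$. By (10), Lemma 1 and (6),
$$|D|\le s^2-cw+O(p)\le d^p-\tfrac12(1-s)-cw+O(p).$$
Thus $|D|\le d^p$ unless
$$1-s\le C_1p\quad\text{and}\quad w\le C_1p,\tag{16}$$
for a suitable constant $C_1$. It remains to treat (16).

The first inequality in (16) implies $1-u=O(p)$. By (6), it also bounds $t$ below by a positive constant. The second implies $s(y)\le3/4$ for small $p$, hence $t(y)\le\delta(3/4)^{1/p}$. By symmetry we may take $y\in S_0$. Then $d=(1+o(1))\|x-v^0\|$, so
$$\|x-v^0\|^p=e^{o(p)}d^p.\tag{17}$$
Formula (10) now reads
$$D=M(w)-M(u)+p\big(KE_0-W'(x)\big)-P(x)+o(p).$$
Here $M(w)-M(u)=J+O(p)$, and this matrix has norm at most $u^c\le s$. Apply (12) with $T=J$, then Lemma 2(ii), and use $s=1-O(p)$:
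$$\begin{aligned}|D|&\le s+p\big(\varepsilon-h'(x_1)\big)+\|P(x)\|+o(p)\\&\le s\exp\Big(p\big(\varepsilon-h'(x_1)\big)+\|P(x)\|+o(p)\Big).\end{aligned}$$

If $x$ is outside the balls, then $s=1$ and $P(x)=0$. By (9),
$$|D|\le e^{p(1+2\varepsilon)+o(p)}\|x-v^0\|^p.$$
If $x$ lies in any of the four balls, then $h'(x_1)=2\log(1/\delta)$. By (6), (10) and (8),
$$|D|\le(2\delta e^{3C_0})^p\,t^p\,e^{p\varepsilon+o(p)}\le e^{p\varepsilon+o(p)}\|x-v^0\|^p.$$
In both cases (17) yields (15). This proves (14).

*Step 6. Conclusion.* The map $QF$ has the same Newton iterates as $F$. By (13) and (14), it satisfies (3) for the single norm $|\cdot|_+$, with $\beta=e^{p\varepsilon}$ and $\gamma=e^{p(1+3\varepsilon)}$. For $x^0=v^0$ we have $\mu=|v^1-v^0|_+\to2^{1/q}$. Therefore
$$\frac{\mu}{\mu_0}=\frac{\mu\,e^{1+4\varepsilon}}{(1+p)^{1/p}}\longrightarrow2^{1/q}e^{4\varepsilon}<\kappa.$$
Since $q$ may be arbitrarily large, $\kappa_n(p)\to1$ for every $n\ge2$. ∎

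For the other two theorems we normalize the problem. By Hadamard's theorem, (1) has a unique solution, which we move to the origin. Replacing $F(x)$ by $\beta F(\mu_0x)/\mu_0$, we may assume $\beta=1$, $\gamma=p+1$ and $\mu_0=1$. Put
$$A_k=F'(x^k),\quad y^k=x^{k+1}-x^k,\quad e_k=\|x^k\|,\quad\sigma_k=\|y^k\|,\quad\rho_k=\|F(x^k)\|,$$
$$R_k(z)=F(z)-F(x^k)-A_k(z-x^k).$$
Then $R_k(0)=A_kx^{k+1}$ and $R_k(x^{k+1})=F(x^{k+1})$. The two quoted theorems give
$$e_{k+1}\le\|A_kx^{k+1}\|\le e_k^{p+1},\qquad\rho_{k+1}\le\sigma_k^{p+1},\qquad\max(e_k,\sigma_k)\le\rho_k.\tag{18}$$
In particular, the iterates converge as soon as some $e_k<1$.

**Proof of Theorem 2.** The counter example gives the upper bound. For the lower bound, let $\mu<2^{1/(p+1)}$, so that $\rho_1<2$. The function $F$ is strictly monotone, and every Newton step points towards the origin.

If no step with $k\ge1$ crosses the origin, the iterates are monotone and bounded from $k=1$ on. Their limit is the solution, since $F(x^k)=-A_ky^k\to0$.

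Otherwise, let $k\ge1$ be the first crossing step. Then $\rho_k\le\rho_1$, and
$$e_k+e_{k+1}=\sigma_k\le\rho_k<2.$$
One of the two errors is less than 1, so the iterates converge. ∎

**Proof of Theorem 3.** Suppose the statement is false. Then there is a sequence of normalized planar problems with $p\to0$, $\mu\le1+o(1)$, and nonconvergent iterates. After composing $F$ with a reflection if necessary, we may assume $\det F'>0$. We identify $R^2$ with the complex plane and put $N=\lceil1/p\rceil$.

By (18), $e_k,\sigma_k,\rho_k\ge1$ for all $k$, and $\rho_k\le\mu^{(p+1)^k}$ for $k\ge1$. Hence all three quantities are $1+o(1)$, uniformly for $1\le k\le N+2$. In this range the triangles with vertices $0,x^k,x^{k+1}$ are asymptotically equilateral. Put
$$d_k=\log\frac{\rho_k^{p+1}}{\rho_{k+1}}+\log\frac{e_k^{p+1}}{e_{k+1}}.$$
Both terms are nonnegative, and telescoping gives
$$\sum_{k=1}^{N+1}d_k=o(1).\tag{19}$$

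*The derivatives are nearly rotations.* By (18), $A_k$ stretches each of $y^k$ and $x^{k+1}$ by a factor at most $\exp d_k$. The angle between these two vectors tends to $\pi/3$. Since $A_k^TA_k-I$ is positive semidefinite, it follows that $A_k^TA_k-I=O(d_k)$. Hence
$$A_k=e^{i\theta_k}+O(d_k),\quad1\le k\le N+1.$$
By (3), $\|A_k-A_j\|\le1+o(1)$. We can therefore choose the angles so that
$$|\theta_k-\theta_j|\le\pi/3+o(1),\quad1\le j,k\le N+1.\tag{20}$$

*The iterates turn in one direction.* We know that $x^{k+1}=e^{\pm i\pi/3}x^k+o(1)$. Suppose that the sign changes between $k$ and $k+1$, where $1\le k\le N$. Then $y^{k+1}=-y^k+o(1)$.

Let $m=(x^k+x^{k+1})/2$. By (3), both $R_k(m)$ and $R_k(x^{k+1})-R_k(m)$ have norm at most $1/2+o(1)$. Their sum $F(x^{k+1})$ has norm $1+o(1)$. The parallelogram law gives $R_k(m)=F(x^{k+1})/2+o(1)$. Hence
$$F(m)=\tfrac12\big(F(x^k)+F(x^{k+1})\big)+o(1)=\tfrac12(A_{k+1}-A_k)y^k+o(1).$$
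This has norm at most $1/2+o(1)$. But Hadamard's theorem gives $\|F(m)\|\ge\|m\|=\sqrt3/2+o(1)$, a contradiction.

So the sign is constant. After conjugating $F$ by a reflection if necessary, the angle from $y^k$ to $y^{k+1}$ is $\tau_k=\pi/3+o(1)$ for $1\le k\le N$.

*The angles $\theta_k$ must drift.* For $1\le k\le N$ and $0\le t\le1$, put
$$\phi(t)=\frac{\big\langle F(x^{k+1}),\,(F'(x^k+ty^k)-A_k)y^k\big\rangle}{\rho_{k+1}\sigma_k^{p+1}}.$$
Then $\int_0^1\phi=\rho_{k+1}/\sigma_k^{p+1}\ge1-d_k$. By (3),
$$\phi(t)\le(p+1)t^p,\qquad\phi(t)\le\phi(1)+(p+1)(1-t)^p.$$
Integrate the first bound over $[0,3/4]$ and the second over $[3/4,1]$. This gives
$$\phi(1)\ge1-4^{-p}-4d_k.\tag{21}$$
On the other hand, $F(x^{k+1})=-A_{k+1}y^{k+1}$. With $\Delta_k=\theta_{k+1}-\theta_k$, we obtain
$$\sigma_k^p\,\phi(1)=\cos(\tau_k+\Delta_k)-\cos\tau_k+O(d_k+d_{k+1}).$$
The difference of the cosines is $-2\sin(\tau_k+\Delta_k/2)\sin(\Delta_k/2)$. By (20), it equals $-\lambda_k\Delta_k$ with $1/3\le\lambda_k\le1$. Since $1\le\sigma_k^p\le2$, (21) yields
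$$-\Delta_k\ge1-4^{-p}-O(d_k+d_{k+1}).$$
Summing over $1\le k\le N$ and using (19), we find
$$\theta_1-\theta_{N+1}\ge\log4-o(1).$$
As $\log4>\pi/3$, this contradicts (20). ∎
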